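\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}

\title{Almost-Linear Counting on Bounded-Degree Planar Graphs\\ via Spectral Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how quickly the partition function of a spin system can be approximated when the system is only known to be spectrally independent. We give a deterministic algorithm for $n$-vertex planar graphs of bounded degree that achieves multiplicative error $\eps$ in time $n\cdot(n/\eps)^{O(1/\log\log(n/\eps))}$. It applies to every permissive spin system with bounded weights whose induced subsystems are totally connected and spectrally independent. Only the largest eigenvalue of the signed influence matrix has to be bounded, so the result extends past the tree uniqueness threshold. For the hardcore model on planar graphs of maximum degree $\Delta$, it covers every fugacity $\lambda<1/\sqrt{12\Delta}$, whereas uniqueness ends near $\e/\Delta$.

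Past uniqueness, the constant-time marginal samplers behind earlier subquadratic algorithms do not exist. Our algorithm instead contracts the partition function as a tensor network. The analysis has two parts. First, spectral independence implies that the boundary tensors have subexponential rank at exponentially small error. Second, a suitably weighted truncation of these tensors is stable.
\end{abstract}

\section{Introduction}

This paper concerns the gap in running time between sampling from a Gibbs distribution and estimating its partition function $Z$. For spin systems on bounded-degree graphs, sampling is well understood. Under mild conditions, \emph{spectral independence}~\cite{ALO20} implies that Glauber dynamics produces a sample in $O(n\log n)$ steps~\cite{CLV21,BCC22}. The usual reductions~\cite{JVV86,SVV09} then need about $n/\eps^2$ samples to estimate $Z$, so they take $\widetilde O(n^2/\eps^2)$ time.

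Anand, Feng, Freifeld, Guo and Wang~\cite{AFFGW25} and Chen, Chen, Liu and Zhang~\cite{CCLZ26} showed that this quadratic cost can be avoided. The latter work obtains time $\widetilde O((n/\eps)^{2-\delta})$ from a perfect sampler that returns a single spin in constant expected time. Such a sampler sees only the vicinity of one vertex, so it cannot exist if a distant boundary condition has a noticeable effect on that vertex. Spectral independence allows such effects, and it often holds far outside the uniqueness regime. We therefore ask:

\begin{quote}\centering
\textit{Does spectral independence alone allow counting in subquadratic time?}
\end{quote}

\subsection{Main Results}

For planar graphs of bounded degree the answer is yes, and the running time can be made almost linear. We first state this for the hardcore model, where $Z=\sum_I\lambda^{|I|}$ is a sum over independent sets. Its tree uniqueness threshold is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\approx \e/\Delta$.

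\begin{theorem}\label{thm:hardcore}
Fix $\Delta\ge3$ and a rational $0<\lambda<\max\{\lambda_c(\Delta),1/\sqrt{12\Delta}\}$. There is a deterministic algorithm that, given an $n$-vertex planar graph of maximum degree at most $\Delta$ and $\eps\in(0,1)$, approximates the hardcore partition function within a factor $\e^{\pm\eps}$ in time $n\cdot(n/\eps)^{o(1)}$.
\end{theorem}

For large $\Delta$, most of this range lies above $\lambda_c(\Delta)$. There, two trees can agree to any prescribed depth while their root marginals differ by a constant. Hence strong spatial mixing fails, and no sampler that explores the graph from the root can run in constant expected time.

Theorem~\ref{thm:hardcore} is a special case of the next result, whose terms are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Fix $q\ge2$, $\Delta\ge3$ and $\gamma,\eta>0$. Consider a permissive $q$-spin system on an $n$-vertex planar graph $G$ of maximum degree at most $\Delta$, with all weights in $\{0\}\cup[\gamma,1]$. Suppose that the Gibbs distribution of every induced subgraph of $G$ is totally connected and $\eta$-spectrally independent. Then, given $\eps\in(0,1)$, a deterministic algorithm computes $\log Z$ within additive error $\eps$ in time
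\[
n\cdot\exp\big(O(k/\log k)\big),\qquad k=2+\lceil\log(n/\eps)\rceil .
\]
\end{theorem}

We count bit operations, and we assume that the weights are rationals of bit length $O(k)$. All implicit constants depend only on $q,\Delta,\gamma,\eta$.

\begin{corollary}\label{cor:apps}
On planar graphs of constant maximum degree $\Delta\ge 3$, the running time of Theorem~\ref{thm:main} is achieved for:
\begin{itemize}
\item proper $q$-colorings, for constant $q>\Delta+\sqrt{12\Delta}$;
\item Ising models $\mu(x)\propto\exp(\frac12x^{\mathsf T}Jx+h^{\mathsf T}x)$ with bounded fields and edge couplings of arbitrary signs, when $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\delta$ for a constant $\delta>0$.
\end{itemize}
\end{corollary}

\begin{remark}
Our hypothesis bounds an eigenvalue of the signed influence matrix. It is strictly weaker than a bound on absolute row sums, and hence than coupling independence. For example, take the zero-field Ising model on complete $(\Delta-1)$-ary trees with coupling $1/(5\sqrt\Delta)$. It satisfies Corollary~\ref{cor:apps}, but for large $\Delta$ the total influence of the root is unbounded.
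\end{remark}

\begin{remark}
Suppose one spin has positive weight everywhere and is compatible with all spins, as in the hardcore model and in all soft-constraint systems. After moving factors from edges to vertices, pinning a vertex to that spin is the same as deleting it. In this case the hypothesis is needed only for $G$ itself.
\end{remark}

We do not settle the question for general graphs, or for planar graphs of unbounded degree. Planarity enters the proof only through Lemma~\ref{lem:td}.

\subsection{Technical Overview}

Split $G$ into breadth-first layers. A telescoping product reduces the problem to \emph{slabs} of $O(k)$ consecutive layers. A slab has a tree decomposition in which every bag has $O(1)$ vertices per layer. Exact dynamic programming on it uses tables of size $\e^{O(k)}$, which is a large polynomial in $n/\eps$. We store each table as a matrix product state with one site per layer. We must show that a small bond dimension suffices, and that repeated compression does not destroy the accuracy.

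\subsubsection{Low Rank from Entropy Factorization}

A table is proportional to the joint law of $O(k)$ spins. Cutting it at a layer gives a matrix, which we must approximate to within $\e^{-Ck}$ for a large constant $C$. Let $A$ be the set of table vertices on one side of the cut. The spins on concentric spheres around $A$ form a Markov chain, so the matrix factors through these spheres.

Spectral independence implies entropy factorization, and hence hypercontractivity of conditional expectations. We deduce that the normalized joint law of a sphere of size $N$ and a sphere $O(\log N)$ steps further out has Frobenius norm $O(1)$. Its $\rho$-th singular value is thus $O(\rho^{-1/2})$. One such factor gives very little. However, there is room for $M=\Omega(\log k)$ factors even if the spheres grow exponentially, and singular values are submultiplicative. Rank $M\rho$ therefore gives error $O(1/\rho)^{M/2}$, and $\rho=\e^{O(k/\log k)}$ is enough.

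\subsubsection{Stable Compression}

The tables that we actually compute carry errors, and these errors need not have low rank. The decomposition has depth $O(\log n)$, so we can afford to amplify errors by a constant factor per level. The usual analysis of singular value truncation loses a factor $\sqrt k$ per level. Converting the Frobenius norm to relative error loses a further $\e^{O(k)}$. Either loss would cancel the gain from the rank bound.

We remove the first loss by keeping polynomially more singular values than the true table needs. We remove the second by measuring relative error in $L^2$ of the Gibbs distribution, where a step of the dynamic program acts as a conditional expectation. This norm depends on the part of the graph outside the table. We obtain it by sweeping down and up through larger and larger subtrees.

\subsection{Prior Work}

\paragraph{On Subquadratic Counting}
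The closest earlier result is in~\cite{AFFGW25}. It is a randomized $\widetilde O((n/\eps)^{2-c})$-time algorithm for planar graphs of quadratic growth under strong spatial mixing. On general bounded-degree graphs, \cite{CCLZ26} reaches $\lambda<1/(\Delta-1)$ and gives a black-box reduction to perfect marginal sampling. Davies and Tan~\cite{DT26} supplied the required sampler throughout the uniqueness regime; see also~\cite{ELS26}. We know of no earlier subquadratic algorithm under the hypothesis of Theorem~\ref{thm:main}.

\paragraph{On Counting in Planar Graphs and Lattices}
Yin and Zhang~\cite{YZ13} combined strong spatial mixing with local treewidth to obtain an FPTAS. Guo and Zhang~\cite{GZ26} study the approximability of spin systems on planar graphs using Markov chains. Subexponential algorithms are known for counting small patterns in planar graphs~\cite{Ned20} and for lattice series coefficients~\cite{HTS27}. Turning series coefficients into an approximation requires a zero-free region, and for the hardcore model the zeros of trees accumulate at $\lambda_c(\Delta)$~\cite{PR19}. Our use of layers follows Baker~\cite{Bak94} and Eppstein~\cite{Epp00}.

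\paragraph{On Tensor Networks}
Contracting a network with a truncated boundary matrix product state is a standard numerical method~\cite{VC04}. Weighting the truncation by the environment is also standard~\cite{XJC09}. Rigorous guarantees for related methods are known for gapped one-dimensional quantum systems~\cite{LVV15}. The benefit of truncating to a larger rank than necessary is familiar from iterative hard thresholding~\cite{JTK14}, and Lemma~\ref{lem:trunc} is a statement of that type. Our contribution is the rank bound, together with an error analysis that turns these ideas into a worst-case guarantee.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

For a distribution $\nu$ on $[q]^V$ and $X\sim\nu$, we write $\nu_S$ for the law of $X_S$ and $\nu^\tau$ for $\nu$ conditioned on a partial assignment $\tau$. We write $\nu(f)$ for an expectation and $\|f\|_p$ for the $L^p(\nu)$ norm. Also, $\Ent f=\nu(f\log f)-\nu(f)\log\nu(f)$. The Frobenius norm is $\|\cdot\|_F$, and $s_1\ge s_2\ge\cdots$ denote singular values. We use the standard inequalities
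\[
s_{i+j+1}(A+B)\le s_{i+1}(A)+s_{j+1}(B),\qquad s_{i+j+1}(AB)\le s_{i+1}(A)\,s_{j+1}(B).
\]
By decreasing $\eps$, we may assume that $k$ exceeds any fixed constant.

\subsection{Models}

A \emph{$q$-spin system} on $G=(V,E)$ has vertex weights $\lambda_v(c)$ and edge weights $A_{uv}(c,c')$ for $c,c'\in[q]$. An assignment $\sigma$ on $U\subseteq V$ has weight
\[
w(\sigma)=\prod_{v\in U}\lambda_v(\sigma_v)\prod_{uv\in E(G[U])}A_{uv}(\sigma_u,\sigma_v).
\]
It is \emph{admissible} if $w(\sigma)>0$. For an induced subgraph $H=G[U]$, let $Z_H=\sum_{\sigma\in[q]^U}w(\sigma)$ and $\mu_H=w/Z_H$. We write $Z=Z_G$.

The system is \emph{permissive} if, for every vertex $v$ and every assignment $\sigma$ to its neighbors, some spin $c$ satisfies $\lambda_v(c)\prod_{u\sim v}A_{vu}(c,\sigma_u)>0$. Every admissible assignment then extends greedily to an admissible assignment on any larger set. A \emph{pinning} is an admissible partial assignment, and the remaining vertices are \emph{free}.

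\begin{lemma}\label{lem:marg}
Let $\beta=\gamma^{(\Delta+1)^2}q^{-(\Delta+1)}$. Let $\tau$ be a pinning of $H$, and let $a$ be an assignment on a set $A$ of free vertices such that $\tau\cup a$ is admissible. Then $\mu_H^\tau(X_A=a)\ge\beta^{|A|}$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Spectral independence}

\begin{definition}
The distribution $\mu_H$ is \emph{$\eta$-spectrally independent} if, for every pinning $\tau$ and all functions $f_v:[q]\to\mathbb R$,
\[
\Var_{\mu_H^\tau}\Big(\sum_v f_v(X_v)\Big)\le(1+\eta)\sum_v\Var_{\mu_H^\tau}\big(f_v(X_v)\big).
\]
It is \emph{totally connected} if the support of every $\mu_H^\tau$ is connected by single-site changes.
\end{definition}

The inequality says that the largest eigenvalue of the signed influence matrix is at most $\eta$. Blanca, Caputo, Chen, Parisi, \v Stefankovi\v c and Vigoda proved that this implies general block factorization of entropy. We need only the case of two blocks.

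\begin{theorem}[\cite{BCC22}]\label{thm:gbf}
Let $\nu$ be a totally connected, $\eta$-spectrally independent Gibbs distribution on a graph of maximum degree at most $\Delta$. Suppose all nonzero single-site marginals under all pinnings are at least $\beta$. Then there is $C=C(\Delta,\beta,\eta)\ge2$ such that, for every vertex set $U$ and every $f\ge0$,
\[
\Ent f\le C\big(\nu(\Ent_Uf)+\nu(\Ent_{U^c}f)\big).
\]
Here $\Ent_U$ is the entropy conditional on the spins outside $U$.
\end{theorem}

From now on we assume the hypotheses of Theorem~\ref{thm:main}. Each $\mu_H^\tau$ is a Gibbs distribution on its free vertices. By Lemma~\ref{lem:marg}, Theorem~\ref{thm:gbf} applies to all of them with the same $C$.

\subsection{Layers and tree decompositions}

Choose a root in each component of $G$. The \emph{layer} $V_i$ is the set of vertices at distance $i$ from their root. A \emph{slab of thickness $D$} is the subgraph induced by at most $D$ consecutive layers. A vertex set in a slab is \emph{thin} if it has at most $12$ vertices in each layer.

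\begin{lemma}\label{lem:td}
Given an $N$-vertex slab of thickness $D$, one can compute in time $N\cdot\mathrm{poly}(D,\log n)$ a rooted tree decomposition with the following properties. It has $O(N)$ nodes and height $O(\log (2N))$, each node has at most three children, and every bag is thin.
\end{lemma}

This combines known constructions~\cite{Epp00,BH98}; see Appendix~\ref{app}.

\subsection{Matrix product states}

Let $Y$ be a thin set in a slab of thickness $D$. Write $y\in[q]^Y$ as $(y_1,\dots,y_D)$, where $y_i$ is the part in the $i$-th layer of the slab. A \emph{matrix product state} (MPS) represents a function as
\[
F(y)=M_1(y_1)M_2(y_2)\cdots M_D(y_D),
\]
where the $M_i(y_i)$ are matrices and the product is a scalar. The largest matrix dimension is the \emph{bond dimension}. The \emph{$i$-th unfolding} of $F$ is the matrix with rows indexed by $y_{\le i}$ and columns by $y_{>i}$.

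The following operations take time polynomial in $D$ and the bond dimensions~\cite{Ose11}:
\begin{itemize}
\item pointwise multiplication, which multiplies the bond dimensions;
\item fixing or summing out variables, which does not increase them;
\item replacing the $i$-th unfolding by its best rank-$R$ approximation, which reduces the $i$-th bond to at most $R$ and increases no other bond.
\end{itemize}
A product of $D$ factors, the $i$-th depending only on $y_{i-L},\dots,y_i$, is called an \emph{$L$-local product}. It is an MPS of bond dimension at most $q^{12L}$.

\section{Low-rank structure of marginal distributions}

\subsection{Decay of $\chi^2$-divergence}

\begin{lemma}\label{lem:decay}
There is a constant $K\ge1$ with the following property. Let $\nu=\mu_H^\tau$, let $A,B$ be disjoint sets of free vertices, and let $a$ be in the support of $\nu_A$. Then
\[
\sum_b\frac{\nu_B^a(b)^2}{\nu_B(b)}\le\exp\big(K|A|\,\e^{-\dist_H(A,B)/K}\big).
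\]
\end{lemma}

\begin{proof}
We first derive hypercontractivity, using the duality between entropy inequalities and Brascamp--Lieb inequalities~\cite{CC09}. Let $p=2-1/C\in(1,2)$. Since $\nu(\Ent_Uf)=\Ent f-\Ent\,\nu(f\mid X_{U^c})$, Theorem~\ref{thm:gbf} says that every $\nu'\ll\nu$ satisfies
\[
\KL(\nu'_U\|\nu_U)+\KL(\nu'_{U^c}\|\nu_{U^c})\le p\,\KL(\nu'\|\nu).
\]
Take nonnegative functions $\phi(X_U)$ and $\psi(X_{U^c})$ with $\nu(\phi\psi)>0$, and let $\nu'\propto\phi\psi\,\nu$. Then
\begin{align*}
p\log\nu(\phi\psi)&=\nu'(\log\phi^p)+\nu'(\log\psi^p)-p\,\KL(\nu'\|\nu)\\
&\le\big[\nu'(\log\phi^p)-\KL(\nu'_U\|\nu_U)\big]+\big[\nu'(\log\psi^p)-\KL(\nu'_{U^c}\|\nu_{U^c})\big]\\
&\le\log\nu(\phi^p)+\log\nu(\psi^p),
\end{align*}
where the last step is the variational principle for relative entropy. By duality, $\|\nu(\psi\mid X_U)\|_{\kappa p}\le\|\psi\|_p$ with $\kappa=1/(p-1)>1$. Applying this to $\psi=|g|^{r/p}$ and using Jensen's inequality gives
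\begin{equation}\label{eq:hyper}
\|\nu(g\mid X_U)\|_{\kappa r}\le\|g\|_r\qquad\text{for all }r\ge p\text{ and all }g=g(X_{U^c}).
\end{equation}

Let $d=\dist_H(A,B)$. If $d=\infty$, then $X_A$ and $X_B$ are independent and we are done. Otherwise let $N_j$ be the set of free vertices within distance $j$ of $A$. Put $g_0=\nu^a_B/\nu_B$, and $g_j=\nu(g_{j-1}\mid X_{N_{d-j}})$ for $1\le j\le d$. By the Markov property, $g_j$ depends only on vertices at distance at least $d-j$ from $A$. So \eqref{eq:hyper} applies at every step, and $\|g_d\|_{2\kappa^d}\le\|g_0\|_2$.

On the other hand, $g_d(a)=\nu^a(g_0)=\|g_0\|_2^2$. Hence $\nu_A(a)^{1/(2\kappa^d)}\|g_0\|_2^2\le\|g_0\|_2$. By Lemma~\ref{lem:marg}, $\|g_0\|_2^2\le\beta^{-|A|\kappa^{-d}}$. This is the claim for a large enough $K$.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $\nu=\mu_H^\tau$ and $r\ge1$. Let $A$ and $B$ be sets of at most $m$ free vertices, lying in layers $\le i-r$ and $\ge i+r$ respectively. Then, for all $a,b$ in the supports of $\nu_A,\nu_B$,
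\[
\Big|\frac{\nu_{A\cup B}(a,b)}{\nu_A(a)\nu_B(b)}-1\Big|\le\exp(Km\,\e^{-r/K})-1.
\]
\end{corollary}

\begin{proof}
Let $S$ be the set of free vertices of $H$ in layer $i$. Put $f=\nu_S^a/\nu_S$ and $g=\nu_S^b/\nu_S$. Given $X_S$, the spins on $A$ and on $B$ are independent. So the ratio equals $\nu(fg)=1+\nu((f-1)(g-1))$. Now apply Cauchy--Schwarz and Lemma~\ref{lem:decay}.
\end{proof}

\subsection{Reduction to slabs}

Write $Z[i,j)$ for the partition function of the subgraph induced by layers $i,\dots,j-1$. The empty graph has partition function $1$.

\begin{lemma}\label{lem:slabs}
For a suitable $D=\Theta(k)$,
\[
\Big|\log Z-\sum_{i:\,V_i\ne\emptyset}\log\frac{Z[i,i+D)}{Z[i+1,i+D)}\Big|\le\frac\eps4 .
\]
\end{lemma}

\begin{proof}
Choose $r=\Theta(k)$ with $\exp(Kn\e^{-r/K})-1\le\eps/(8n)$, and let $D=2r+2$. Fix $i$. Let $H$ be induced by the layers $\ge i+1$, and let $H'$ be induced by layers $i+1,\dots,i+D-1$. Summing over the spins of $V_i$ gives a positive function $\phi$ of $X_{V_{i+1}}$ such that
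\[
\frac{Z[i,\infty)}{Z[i+1,\infty)}=\mu_H(\phi),\qquad \frac{Z[i,i+D)}{Z[i+1,i+D)}=\mu_{H'}(\phi).
\]
Let $b$ be an admissible assignment on $V_{i+D-1}$. The Markov property gives $\mu_{H'}^b(\phi)=\mu_H^b(\phi)$. By Corollary~\ref{cor:ratio}, this is within a factor $1\pm\eps/(8n)$ of $\mu_H(\phi)$. Averaging over $b$ gives $|\log\mu_{H'}(\phi)-\log\mu_H(\phi)|\le\eps/(4n)$. Finally, the at most $n$ terms $\log\mu_H(\phi)$ telescope to $\log Z$.
\end{proof}

We now fix this $D$ and work inside one slab. A \emph{boundary function} on a thin set $Y$ is a function of the form
\[
F(y)=\sum_{\sigma\in[q]^U:\ \sigma_Y=y}w(\sigma),
\]
where $U\supseteq Y$ is a vertex set in the slab. Its normalization $\bar F=F/\sum_yF(y)$ is the marginal of $\mu_{G[U]}$ on $Y$. Put $Q=\beta^{-6D}=\e^{O(k)}$. Since $|Y|\le12D$, Lemma~\ref{lem:marg} gives
\begin{equation}\label{eq:min}
\bar F(y)\ge Q^{-2}\ \text{ if $y$ is admissible},\qquad \bar F(y)=0\ \text{ otherwise}.
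\end{equation}

\subsection{The rank bound}

\begin{lemma}\label{lem:rank}
For every constant $\Lambda>0$ there is $R_0=\exp(O_\Lambda(k/\log k))$ with the following property. For every boundary function $F$, each unfolding of $\bar F$ is entrywise within $\e^{-\Lambda k}$ of a matrix of rank at most $R_0$.
\end{lemma}

\begin{proof}
Define radii by $r_0=0$ and $r_{j+1}=r_j+\lceil K\log(12KD\Delta^{r_j})\rceil$. Then $r_{j+1}\le C_1(r_j+\log k)$ for a constant $C_1\ge1$, so $r_j\le(2C_1)^j\log k$. Take
\[
M=\Big\lfloor\frac{\log k}{2\log(2C_1)}\Big\rfloor=\Omega(\log k),\qquad\text{so that}\qquad r_M\le\sqrt k\log k .
\]

Let $\bar F$ be the marginal of $\mu_H$ on $Y$, and consider its $i$-th unfolding. Split $Y$ into three parts: $A$ in the layers $\le i$, $Y'$ in the next $r_M$ layers, and $B$ in the remaining layers. We may assume $A\neq\emptyset$. Fixing an assignment $c$ on $Y'$ selects a block of columns, and there are at most $q^{12r_M}$ blocks. The block is zero if $c$ is not admissible. Otherwise it is the matrix $\nu_{A\cup B}(a,b)$ for $\nu=\mu_H^c$, multiplied by a scalar at most $1$.

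Let $S_j$ be the set of free vertices at distance exactly $r_j$ from $A$ in $H$, for $0\le j\le M$. Put $S_{M+1}=B$. Then $S_0=A$, and $|S_j|\le12D\Delta^{r_j}$ for $j\le M$. Since $\dist_H(A,B)>r_M$, the sequence $X_{S_0},\dots,X_{S_{M+1}}$ is a Markov chain under $\nu$. On the supports of these marginals, define
\[
T_j(u,v)=\frac{\nu_{S_j\cup S_{j+1}}(u,v)}{\sqrt{\nu_{S_j}(u)\,\nu_{S_{j+1}}(v)}},\qquad T=T_0T_1\cdots T_M .
\]
The Markov property gives
\begin{equation}\label{eq:factor}
\nu_{A\cup B}(a,b)=\sqrt{\nu_A(a)}\;T(a,b)\,\sqrt{\nu_B(b)}.
\end{equation}

The matrix $T_M$ represents a conditional expectation, so $s_1(T_M)\le1$. For $j<M$, the choice of radii gives $K|S_j|\e^{-(r_{j+1}-r_j)/K}\le1$. Lemma~\ref{lem:decay} therefore yields
\[
\|T_j\|_F^2=\sum_u\nu_{S_j}(u)\sum_v\frac{\nu^u_{S_{j+1}}(v)^2}{\nu_{S_{j+1}}(v)}\le\e .
\]
Thus $s_{\rho+1}(T_j)\le\sqrt{\e/\rho}$ for every integer $\rho\ge1$, and so
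\[
s_{M\rho+1}(T)\le(\e/\rho)^{M/2}.
\]
For $\rho=\lceil\e^{1+2\Lambda k/M}\rceil$, the right-hand side is at most $\e^{-\Lambda k}$. The operator norm bounds every entry, and the diagonal factors in \eqref{eq:factor} are at most $1$. So each block is entrywise within $\e^{-\Lambda k}$ of a matrix of rank at most $M\rho$. We may take $R_0=q^{12r_M}M\rho=\exp(O_\Lambda(k/\log k))$.
\end{proof}

\section{Stable contraction of a slab}

This section proves the following statement.

\begin{theorem}\label{thm:slab}
The partition function of an $N$-vertex slab of thickness $D$ can be computed deterministically with relative error $\eps/(8n)$ in time $N\exp(O(k/\log k))$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:slab} to the at most $2n$ slabs in Lemma~\ref{lem:slabs}. Their sizes sum to at most $2Dn$. The errors in their logarithms sum to at most $\eps/2$. Evaluating each logarithm to precision $\eps/(8n)$ keeps the total error below $\eps$.
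\end{proof}

\subsection{Messages}

Take the tree decomposition of Lemma~\ref{lem:td}, with bags $B_x$ and height $h=O(k)$. Give the root a formal parent whose bag is empty. For a node $t$, let $\mathcal T_t$ be the subtree rooted at $t$. Let $\pi^t$ be the Gibbs distribution of the subgraph induced by the bags of $\mathcal T_t$.

Fix $t$, and let $xx'$ be an edge with $x\in\mathcal T_t$. Put $Y_{xx'}=B_x\cap B_{x'}$. The \emph{message} $F_{x\to x'}$ is the boundary function on $Y_{xx'}$ in which $U$ is the union of the bags of $\mathcal T_t$ on the side of $x$. The message into $t$ from its parent is defined to be $w$, which is the boundary function with $U=Y$. Upward messages do not depend on $t$, and the upward message of the root is the partition function of the slab.

Since $Y=Y_{xx'}$ separates the two sides, for admissible $y$ we have
\begin{align}
\pi^t_Y(y)&\propto F_{x\to x'}(y)\,F_{x'\to x}(y)/w(y),\label{eq:belief}\\
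F_{x\to x'}(y)&=\sum_{\substack{z\in[q]^{B_x}\text{ admissible}\\ z_Y=y}}w(z)\prod_{\substack{u\sim x\\u\ne x'}}\frac{F_{u\to x}(z_{Y_{ux}})}{w(z_{Y_{ux}})}.\label{eq:rec}
\end{align}
The product in \eqref{eq:rec} has at most three terms. The factors involving $w$, together with the admissibility constraint, form a $1$-local product. So if the incoming messages are MPSs of bond dimension $R$, then \eqref{eq:rec} gives an MPS of bond dimension at most $q^{12}R^3$.

An \emph{approximation} of a message $F$ is a function $\widehat F=(1+\xi)F$. In particular, it vanishes on inadmissible assignments. We measure its error by
\[
\err_\infty(\widehat F)=\max_{y\text{ admissible}}|\xi(y)|,\qquad \err_t(\widehat F)=\|\xi\|_{L^2(\pi^t)} .
\]
By \eqref{eq:min},
\begin{equation}\label{eq:norms}
\err_t\le\err_\infty\le Q\,\err_t .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose \eqref{eq:rec} is evaluated on approximations of the incoming messages, each with $\err_\infty\le1$ and $\err_t\le\delta$. Then the result approximates $F_{x\to x'}$ with $\err_t\le7\delta$.
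\end{lemma}

\begin{proof}
The summands of \eqref{eq:rec}, divided by their sum, give the law of $X_{B_x}$ under $\pi^t$ conditioned on $X_Y=y$. So if the inputs have relative errors $\xi_u$, then the output has relative error
\[
\pi^t\Big(\prod_u(1+\xi_u)-1\;\Big|\;X_Y\Big).
\]
When all $|\xi_u|\le1$, we have $|\prod_{u=1}^3(1+\xi_u)-1|\le|\xi_1|+2|\xi_2|+4|\xi_3|$. Conditional expectation does not increase the $L^2(\pi^t)$ norm.
\end{proof}

\subsection{Weighted truncation}

To express $\err_t$ as a Frobenius norm, we need a weight function such that both it and its reciprocal have small bond dimension. The next lemma provides one.

\begin{lemma}\label{lem:local}
There is $L=O(\log k)$ with the following property. Let $F$ be a boundary function, and let $\widehat F$ be an MPS approximation with $\err_\infty\le1/(20D)$. Then one can compute, in time polynomial in $k$ and the size of $\widehat F$, an $L$-local product $W$ with $\e^{-1/4}\bar F\le W\le\e^{1/4}\bar F$.
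\end{lemma}

\begin{proof}
Choose $r=O(\log k)$ with $\exp(12KD\e^{-r/K})-1\le1/(10D)$, and put $L=2r$. Regard $\widehat F$ as an unnormalized distribution, and set
\[
W(y)=\prod_{i=1}^D\widehat F(y_i\mid y_{i-L},\dots,y_{i-1}).
\]
A factor is defined to be zero if its arguments are inadmissible. The factors have $\mathrm{poly}(k)$ entries in total, each obtained by fixing and summing out variables. Since $L\ge1$, the product vanishes on inadmissible $y$.

Now let $y$ be admissible. Apply Corollary~\ref{cor:ratio} with the pinning $y_{i-L},\dots,y_{i-1}$. It shows that $\bar F(y_i\mid y_{<i})$ is within a factor $1\pm1/(10D)$ of $\bar F(y_i\mid y_{i-L},\dots,y_{i-1})$. Replacing $\bar F$ by $\widehat F$ changes the latter by a factor at most $\e^{\pm1/(9D)}$. Multiplying over $i$ gives a total factor at most $\e^{\pm2/9}$.
\end{proof}

The next lemma shows that truncating to a generous rank barely increases the distance to a low-rank matrix.

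\begin{lemma}\label{lem:trunc}
Let $\Phi$ be a matrix within Frobenius distance $\theta$ of a matrix of rank at most $R$. Let $\Psi$ be any matrix of the same shape, and let $\Psi'$ be its singular value truncation to rank $R'=(1+D^2)R$. Then
\[
\|\Psi'-\Phi\|_F\le(1+1/D)\big(\|\Psi-\Phi\|_F+\theta\big)+\theta .
\]
\end{lemma}

\begin{proof}
Let $\Phi_0$ be the low-rank matrix, and put $E=\Psi-\Phi_0$. Write $\Psi'=P\Psi$, where $P$ projects onto the top $R'$ left singular vectors of $\Psi$. Let $\Pi$ project onto the row space of $\Phi_0$. Since $\Phi_0=(\Psi-E)\Pi$,
\[
\Psi'-\Phi_0=\big[PE+(I-P)E\Pi\big]-(I-P)\Psi\Pi .
\]
The two terms in the bracket are orthogonal, so the bracket has norm at most $\|E\|_F$. The last term has norm at most
\[
\sqrt R\,s_{R'+1}(\Psi)\le\sqrt R\,s_{R'-R+1}(E)\le\sqrt{R/(R'-R)}\,\|E\|_F=\|E\|_F/D .
\]
Finally, $\|E\|_F\le\|\Psi-\Phi\|_F+\theta$ and $\|\Phi_0-\Phi\|_F\le\theta$.
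\end{proof}

We now fix the parameters. Let $\Gamma=57^{h+1}$ and $\alpha=14D\Gamma Q\theta$, where $\theta=\e^{-O(k)}$ is chosen so that
\begin{equation}\label{eq:param}
\Gamma Q\alpha\le\min\Big\{\frac1{20D},\ \frac\eps{8n}\Big\}.
\end{equation}
This is possible because $\Gamma$ and $Q$ are $\e^{O(k)}$ and do not depend on $\theta$.

\begin{lemma}[Compression]\label{lem:compress}
There is a procedure $\mathsf{Compress}$ with the following guarantee. Its input consists of MPS approximations $\widehat F$ of $F=F_{x\to x'}$ and $\widehat O$ of $O=F_{x'\to x}$, both with $\err_\infty\le1/(20D)$. Its output is an approximation $\widetilde F$ of $F$ with
\[
\err_t(\widetilde F)\le8\,\err_t(\widehat F)+14D\theta .
\]
The output has bond dimension $\exp(O(k/\log k))$, whatever the bond dimensions of the input. The running time is polynomial in this bound and the input size.
\end{lemma}

\begin{proof}
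Let $W_F$ and $W_O$ be given by Lemma~\ref{lem:local}. Put $\omega=\sqrt{W_O/(W_Fw)}$ on admissible assignments, and $\omega=0$ elsewhere. This is an $L$-local product. We round each of its factors within $\e^{\pm1/(4D)}$. By \eqref{eq:belief}, there is a scalar $c>0$ with
\begin{equation}\label{eq:weight}
\e^{-1/2}\sqrt{\pi^t_Y}\le c\,\omega F\le\e^{1/2}\sqrt{\pi^t_Y}.
\end{equation}
So for every approximation $F'$ of $F$, the norm $\|c\omega(F'-F)\|_F$ is within a factor $\e^{\pm1/2}$ of $\err_t(F')$. The scalar $c$ is used only in the analysis.

Let $\Phi=c\omega F$. By \eqref{eq:min} and \eqref{eq:weight}, $\Phi$ equals $\bar F$ times an $L$-local product whose entries are at most $2Q^2$. Choose a constant $\Lambda$ with $2Q^2q^{6D}\e^{-\Lambda k}\le\theta$, and apply Lemma~\ref{lem:rank}. There are at most $q^{12D}$ entries, and rank is submultiplicative under pointwise products. Hence every unfolding of $\Phi$ is within Frobenius distance $\theta$ of a matrix of rank at most
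\[
R=q^{12L}R_0=\exp(O(k/\log k)).
\]

The procedure forms $\omega\widehat F$ and truncates each of its $D-1$ unfoldings in turn to rank $R'=(1+D^2)R$. It then multiplies by the $L$-local product that equals $1/\omega$ on admissible assignments and $0$ elsewhere. The result $\widetilde F$ has bond dimension at most $q^{12L}R'$.

Let $\delta_j$ be the Frobenius distance between $\Phi$ and $c$ times the tensor after $j$ truncations. Working in finite precision adds at most $\theta$ per truncation (Appendix~\ref{app}). Lemma~\ref{lem:trunc} then gives $\delta_{j+1}\le(1+1/D)(\delta_j+3\theta)$, so $\delta_{D-1}\le\e(\delta_0+3D\theta)$. Converting norms at both ends, we get
\[
\err_t(\widetilde F)\le\e^2\,\err_t(\widehat F)+3\e^{3/2}D\theta\le 8\,\err_t(\widehat F)+14D\theta.\qedhere
\]
\end{proof}

\subsection{The sweeping algorithm}

To \emph{update} $x\to x'$, we evaluate \eqref{eq:rec} on the stored incoming messages. We then apply $\mathsf{Compress}$, using the stored message $x'\to x$ as $\widehat O$, and store the result. The algorithm runs one round for each node $t$, treating children before their parent. Round $t$ has three steps.
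\begin{enumerate}
\item[\textsf{Step-1}:] Store the exact message $w$ on the edge into $t$ from its parent.
\item[\textsf{Step-2}:] Update all downward messages inside $\mathcal T_t$, from the top to the bottom.
\item[\textsf{Step-3}:] Update the upward message of every node of $\mathcal T_t$, including $t$, from the bottom to the top.
\end{enumerate}
The output is the upward message of the root.

\begin{proof}[Proof of Theorem~\ref{thm:slab}]
We claim that after round $t$, the stored upward message of every node of $\mathcal T_t$ has $\err_\infty\le\alpha$. By \eqref{eq:param}, the claim for the root gives the required accuracy.

Consider one update whose incoming messages have $\err_t\le\delta$, where $\delta\ge14D\theta$. Provided the hypotheses on $\err_\infty$ hold, Lemmas~\ref{lem:step} and~\ref{lem:compress} show that the stored result has
\begin{equation}\label{eq:update}
\err_t\le56\delta+14D\theta\le57\delta .
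\end{equation}
The same bound holds for the result before compression.

We prove the claim by induction over the rounds. At the start of round $t$, the upward messages of all proper descendants of $t$ have $\err_\infty\le\alpha$. Hence they have $\err_t\le\alpha$, even though they were computed with respect to other distributions.

In \textsf{Step-2}, each update reads these messages and one downward message from the level above. By \eqref{eq:update}, a downward message $j$ levels below $t$ has $\err_t\le57^j\alpha\le\Gamma\alpha$. By \eqref{eq:norms}, it has $\err_\infty\le\Gamma Q\alpha$.

In \textsf{Step-3}, the recursion \eqref{eq:rec} reads only messages recomputed in that same step, and it is exact at the leaves. The downward messages enter only through the weights $\omega$, so their errors do not appear in \eqref{eq:update}. Therefore every new upward message has $\err_t\le14D\theta\Gamma$, and hence $\err_\infty\le14D\theta\Gamma Q=\alpha$.

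In both steps, \eqref{eq:norms} and \eqref{eq:param} show that each message has $\err_\infty\le1/(20D)$ both before and after compression. So the hypotheses of the two lemmas hold at each successive update. This proves the claim.

Each node takes part in at most $h+1$ rounds, so there are $O(Nk)$ updates. Every stored message has bond dimension $\exp(O(k/\log k))$, and so each update takes time $\exp(O(k/\log k))$.
\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Theorem~\ref{thm:hardcore} and Corollary~\ref{cor:apps}]
All of these systems are permissive and totally connected; for colorings this uses $q\ge\Delta+2$. After rescaling, their weights lie in $\{0\}\cup[\gamma,1]$. Each stated condition passes to induced subgraphs. It remains to verify spectral independence.

For the hardcore model with $\lambda<\lambda_c(\Delta)$, this is proved in~\cite{ALO20}. Spectral independence also holds whenever the Dobrushin matrix has spectral radius at most $1-\delta$ for a constant $\delta>0$~\cite{BCC22}. We bound this radius as Hayes does~\cite{Hay06}. A planar graph has an orientation with all out-degrees at most $3$. By Cauchy--Schwarz,
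\[
2\sum_{u\to v}|x_ux_v|\le2\sqrt{3\Delta}\,\sum_vx_v^2,
\]
so the adjacency matrix has spectral radius at most $\sqrt{12\Delta}$. The Dobrushin influence across an edge is at most $\lambda$ for the hardcore model, and at most $1/(q-\Delta)$ for colorings. This gives the ranges $\lambda<1/\sqrt{12\Delta}$ and $q>\Delta+\sqrt{12\Delta}$.

For the Ising model, the condition on $J$ implies $\delta\,\Var f\le\sum_v\mu(\Var_vf)$ for all $f$ and all external fields~\cite{EKZ22}. Here $\Var_v$ is the variance conditional on all other spins. Pinning replaces $J$ by a principal submatrix and changes the fields, so the inequality persists. Taking $f=\sum_vf_v(X_v)$ gives spectral independence with $1+\eta=1/\delta$.
\end{proof}

\appendix
\section{Missing proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:marg}}

By the chain rule, it suffices to treat $A=\{v\}$. Take $\sigma$ in the support of $\mu_H^\tau$ and change $\sigma_v$ to $a$. Then visit the free neighbors of $v$ in a fixed order. Give each one the first spin of positive weight that is compatible with the current spins of all its neighbors; such a spin exists by permissiveness. The result is admissible and extends $\tau\cup a$. At most $(\Delta+1)^2$ factors of the weight have changed, so the new weight is at least $\gamma^{(\Delta+1)^2}w(\sigma)$. Each result has at most $q^{\Delta+1}$ preimages. \qed

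\subsection{Proof of Lemma~\ref{lem:td}}

Add a vertex $o$ adjacent to the whole first layer of the slab. The resulting graph is planar. Indeed, in each component of $G$, the vertex $o$ arises by contracting the earlier layers, or it is a pendant vertex, and the components are then glued at $o$.

Take a breadth-first tree from $o$. Each of its root paths has at most one vertex per layer. Embed and triangulate the graph in linear time. Give each face the bag formed by the root paths of its three corners, and join two faces when they share a non-tree edge. This is a tree decomposition of maximum degree three~\cite{Epp00}. After deleting $o$, each bag has at most three vertices per layer.

We balance it recursively, in the spirit of~\cite{BH98}. Given a subtree $T'$ with at most three neighbors outside $T'$, choose a node $x\in T'$ as follows.
\begin{itemize}
\item If there are at most two outside neighbors, let $x$ be a centroid of $T'$.
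\item If there are three, let $x$ be the median of their attachment points. Each component of $T'-x$ then has at most two outside neighbors.
\end{itemize}
Create a node whose bag is the union of the bags of $x$ and of the outside neighbors of $T'$. Its children come from the at most three components of $T'-x$.

Each new bag is a union of at most four old bags, so it is thin. The size of $T'$ halves at least every second step, so the height is logarithmic. Every old bag is contained in a new one. Finally, fix a vertex $v$. If a new bag contains $v$, then so does its parent's bag, except at the unique node where an old bag containing $v$ is first chosen. So the new bags containing $v$ form a subtree. \qed

\subsection{Finite precision}

We store each MPS with a separate floating-point scale factor. Apart from the square roots in $\omega$, whose rounding is covered in Lemma~\ref{lem:compress}, the only irrational operation is singular value truncation.

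The left and right Gram matrices of an MPS at each bond are rational, and they can be computed in polynomial time. The truncated tensor, in left-orthonormal form, is obtained from them by a bounded number of nested eigendecompositions and matrix products. These can be carried out to any prescribed number of bits in polynomial time.

In left-orthonormal form with the norm factored out, all entries are at most $1$ in absolute value. Perturbing the matrices of one site by $\zeta$ in Frobenius norm changes the tensor by at most $\zeta$. Hence rounding all entries and the mantissa of the scale factor to $O(k)$ bits gives relative Frobenius error at most $\theta/4$, and it preserves the bond dimensions.

In Lemma~\ref{lem:compress} we have $\|c\omega\widehat F\|_F\le2$. Truncation does not increase the norm, and the $D-1$ roundings increase it by a factor at most $2$. So each rounding adds at most $\theta$ to $\delta_j$. Since we round after every truncation, all stored numbers have $\mathrm{poly}(k)$ bits.

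\end{document}
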